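# THE RISK OF CONFIDENCE SETS BASED ON RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Beran and Millar's half-space confidence ball for a distribution on $R^q$ has limiting risk $E\|W\|+r$, where $W$ is the limit of the empirical process and $r$ is the limiting critical value. Its computable version, which inspects $k_n\to\infty$ random projections, has the same asymptotic level and critical value. We show that for fixed $q\ge2$ and every distribution other than a point mass, the asymptotic risk of this version is at least $E\|W\|+2r$, however fast $k_n$ grows. For densities with two-sided power or exponential-type bounds, the limiting risk equals $E\|W\|+2Jr$ between explicit thresholds for $k_n$, and every positive integer $J$ occurs. When $k_n\asymp n^{(q-1)/2}\log n$, the risk at a nonsingular normal distribution is asymptotic to $2r\log^*n$.

## 1. Introduction

A supremum over all directions is often replaced by a maximum over many random ones. For a test statistic, the replacement is usually harmless once there are enough directions. A confidence set is more delicate, because it contains every distribution that passes the test, including those tailored to the directions drawn. This paper computes the cost of the replacement for the confidence sets of Beran and Millar (1986), cited hereafter as BM.

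### 1.1. Half-spaces and random directions

Fix $q\ge2$ and $\alpha\in(0,1)$. Write $S_q$ for the unit sphere of $R^q$ and $A(s,t)=\{x:\langle s,x\rangle\le t\}$. For a finite signed measure $\mu$ and $S\subset S_q$, put

$$\|\mu\|_S=\sup\{|\mu(A(s,t))|:s\in S,\ t\in R\},\qquad \|\mu\|=\|\mu\|_{S_q}.$$

Let $\hat P_n$ be the empirical distribution of $n$ independent observations from $P$. The process $W_n=n^{1/2}(\hat P_n-P)$, indexed by half-spaces, converges to a Gaussian process $W$. Denote the upper $\alpha$-point of $\|W\|$ by $r$.

BM propose two confidence sets for $P$. The first, $C_n$, is a $\|\cdot\|$-ball about $\hat P_n$ with a bootstrap radius. The second uses a set $\mathbf s_n$ of $k_n\to\infty$ independent uniform directions, drawn independently of the data:

$$\tilde C_n=\{Q:\ n^{1/2}\|Q-\hat P_n\|_{\mathbf s_n}\le u_n\}.\tag{1.1}$$

Here $Q$ ranges over all probabilities on $R^q$, and $u_n$ is the bootstrap upper $\alpha$-point of $\|W_n\|_{\mathbf s_n}$ given $\mathbf s_n$. BM prove that both sets have asymptotic level $1-\alpha$ and that both critical values tend to $r$.

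They judge a confidence set by the distance from $P$ to its farthest member. For $\tilde C_n$, the loss and risk are

$$l_n=n^{1/2}\sup_{Q\in\tilde C_n}\|Q-P\|,\qquad \rho_n=El_n.\tag{1.2}$$

BM show that the risk of $C_n$ tends to $E\|W\|+r$, their local asymptotic minimax value for balls. They do not evaluate $\rho_n$. How many directions are needed for $\tilde C_n$ to do as well as $C_n$?

### 1.2. The risk staircase

No number suffices. Unless $P$ is a point mass, $\liminf\rho_n\ge E\|W\|+2r$ (Theorem 1). The exact risk depends on $k_n$ and on the tails of $P$. We treat densities $f$ which, for some positive $c,C$ and all $x$, satisfy either

$$c(1+|x|)^{-q-a}\le f(x)\le C(1+|x|)^{-q-a},\qquad a>0,\tag{1.3}$$

or

$$c\exp(-C|x|^\beta)\le f(x)\le C\exp(-c|x|^\beta),\qquad\beta>0.\tag{1.4}$$

Nonsingular multivariate $t$ distributions with $a$ degrees of freedom satisfy (1.3). Nonsingular normal distributions satisfy (1.4) with $\beta=2$. Write $\log_j$ for the $j$-fold iterated logarithm, and $\log^*n$ for the least $j$ with $\log_jn\le1$.

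In both classes the limiting risk is a staircase with steps of height $2r$ (Theorems 2 and 3). For the bivariate Cauchy distribution and $k_n\asymp n^\kappa$, the first steps are as follows.

| $\kappa$ | $(1,\infty)$ | $(2/3,1)$ | $(4/7,2/3)$ | $(8/15,4/7)$ |
|---|---|---|---|---|
| $\lim\rho_n-E\Vert W\Vert$ | $2r$ | $4r$ | $6r$ | $8r$ |

For a nonsingular bivariate normal distribution, $k_n\asymp n^{1/2}\log n\,\log_Jn$ gives the limit $E\|W\|+2Jr$.

The steps accumulate at $k_n\asymp n^{(q-1)/2}\log n$, where the gaps between directions are of the order $n^{-1/2}$ of the sampling error. This many directions keep the risk bounded for a bounded density with bounded support (Theorem 4). Under (1.3), however, $\rho_n\sim2r\log\log n/\log(1+a)$, and under (1.4), $\rho_n\sim2r\log^*n$. In both classes, once the gaps are $o(n^{-1/2})$, extra constraints on pairs of projections bring the asymptotic risk down to at most $E\|W\|+r$ (Theorem 5).

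All results are for fixed $P$ and $q$. The limit at the boundary between two steps is not identified.

### 1.3. Earlier work

Random search approximations were developed further by Beran and Millar (1987) and Romano (1988). Nagy, Dyckerhoff and Mozharovskyi (2020) obtain uniform rates for the random approximation of half-space depth, which are sharp for unimodal elliptical laws. There the distribution is fixed before the directions are drawn, whereas the supremum in (1.2) is taken afterwards.

The problem here is closer to stability in tomography. Khalfin and Klebanov (1994) and Klebanov and Rachev (1996) bound distances between measures that share finitely many projections. Zaitsev (1994) shows that closeness of all projections does not control the multivariate distribution function. Cholaquidis (2026) finds the sharp order of the Wasserstein stability modulus for laws on a ball, when the direction set is fixed, leaves a gap and satisfies a Remez inequality. His lower bound hides a perturbation by spreading it orthogonally to a missing direction, as ours does.

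To my knowledge, none of this work determines the risk (1.2). Here the gaps shrink with the error, the competitors $Q$ have unrestricted support, and the upper and lower bounds agree in their leading constants.

## 2. Asymptotic risk of the randomized confidence set

The theorems are stated and proved in this section. They rest on two deterministic inequalities, Propositions 1 and 2 of Section 3. Throughout, $k_n\to\infty$ and

$$\varepsilon_n=n^{-1/2},\qquad\Delta_n=(k_n^{-1}\log k_n)^{1/(q-1)},\qquad\lambda_n=\varepsilon_n/\Delta_n.$$

Thus $\lambda_n\asymp1$ exactly when $k_n\asymp n^{(q-1)/2}\log n$. The letters $c,C$ denote positive constants not depending on $n$. Expectations of losses may be read as outer expectations.

The complement of a closed half-space is an increasing union of closed half-spaces. Hence, if $\mu$ has total mass zero, then $\|\mu\|=\sup_A\mu(A)$, and $\|\mu\|_S$ is unchanged when $S$ is replaced by $\pm S=S\cup(-S)$.

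Half-spaces, and differences of two half-spaces, form Vapnik–Červonenkis classes. On either class, $W_n$ converges weakly and is asymptotically equicontinuous for the pseudometric $P(F\triangle F')$ (Dudley, 1978). On either class, for every $w\ge0$,

$$E\sup_F\Big|\int_Fw\,d(\hat P_n-P)\Big|^2\le Cn^{-1}\int w^2\,dP,\tag{2.1}$$

with $C$ depending only on $q$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Applied to the bootstrap sample, (2.1) and Markov's inequality give $u_n\le\bar u$ for a constant $\bar u$. By Theorem 3 of BM, $u_n\to r$ in probability. Consequently $Eu_n\to r$, and (2.1) also gives $E\|W_n\|\to E\|W\|$.

### 2.1. A lower bound for every search size

**THEOREM 1.** *If $P$ is not a point mass, then $r>0$ and $\liminf\rho_n\ge E\|W\|+2r$.*

**PROOF.** Fix a half-space $A$ with $0<P(A)<1$. Since $W(A)$ is nondegenerate, $r>0$. Take $x_0\in\partial A$ and a unit vector $e$ parallel to $\partial A$. Almost surely no sampled direction is orthogonal to $e$.

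Put $c_n=\varepsilon_nu_n$. With probability tending to one, there is a measure $\nu\le\hat P_n$ of mass $2c_n$ carried by $A^c$. Let

$$Q=\hat P_n-\nu+c_n(\delta_{x_0+Re}+\delta_{x_0-Re}).$$

For large $R$, the two new atoms project to opposite sides of all the data in every sampled direction. The projected distribution function of $Q-\hat P_n$ therefore rises to $c_n$, falls to $-c_n$, and returns to zero. Thus $Q\in\tilde C_n$ and $l_n\ge W_n(A)+2u_n$.

Apply this to finitely many half-spaces $A_i$. Since $l_n\ge0$, Fatou's lemma gives $\liminf\rho_n\ge E\max_iW(A_i)+2r$. Finally, let the $A_i$ run through a countable dense family of such half-spaces. □

### 2.2. Two criteria

The *mesh* of a finite set $S\subset S_q$ is the largest angle between a unit vector and the nearest vector of $\pm S$. The following covering facts are standard.

**LEMMA 1.** (i) *For each $M$ there is a $C$ such that, for large $n$, the mesh of $\mathbf s_n$ exceeds $C\Delta_n$ with probability at most $k_n^{-M}$.*

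(ii) *There is a $c>0$ such that for each $s\in S_q$, with probability tending to one, some unit vector within angle $\Delta_n^{1/2}$ of $s$ is at angle at least $c\Delta_n$ from $\pm\mathbf s_n$.*

**PROOF.** Part (i) is a union bound over a cover of the sphere by $O(k_n)$ caps of radius $C\Delta_n/2$. For (ii), place at least $k_n^{1/3}$ disjoint caps of radius $c\Delta_n$ in the stated neighborhood. For small $c$, each misses $\pm\mathbf s_n$ with probability at least $k_n^{-1/4}$. These events are pairwise negatively correlated, so Chebyshev's inequality applies. □

Both bounds on the risk count the terms of a sequence of radii. The radii and their number $J$ may depend on $n$.

Let $P$ have density $f$, fix $x_0$, and put $\underline f(X)=\inf\{f(x):|x-x_0|\le X\}$. Call $0<X_1<\dots<X_J$, with $J\le\log n$, a *lower ladder at $x_0$* if the numbers $T_j=J\varepsilon_n/[X_j^{q-1}\underline f(X_j)]$ satisfy

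$$\max_{j\le J}\frac{T_j}{X_j}\to0,\qquad\max_{j<J}\frac{T_j}{\Delta_n(X_{j+1}-X_j)}\to0.\tag{2.2}$$

**LEMMA 2.** *Suppose $J$ is fixed or tends to infinity. If a lower ladder of length $J$ exists at some point, then $\liminf\rho_n/J\ge2r$. If $J$ is fixed and such a ladder exists at every point, then $\liminf\rho_n\ge E\|W\|+2Jr$.*

**PROOF.** Fix a half-space $A$ with $x_0\in\partial A$. On the event of Lemma 1(ii), choose a half-space $A_n$, depending only on $\mathbf s_n$, with $x_0\in\partial A_n$. Take its normal within angle $\Delta_n^{1/2}$ of the normal of $A$ and at angle at least $c\Delta_n$ from $\pm\mathbf s_n$. Conditioning on $\mathbf s_n$ shows that $W_n(A_n)-W_n(A)\to0$ in probability.

Let $H=4\bar u/V_q$, where $V_q$ is the volume of the unit ball. By (2.2), for large $n$ Proposition 1 applies to $A_n$ with semi-axes $X_j$ and $HT_j\le X_j$. It gives measures $\pi,\nu$ of mass $J$ with

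$$\|\pi-\nu\|_{\mathbf s_n}\le1/4,\qquad(\pi-\nu)(A_n)=J/2.$$

By the definition of $T_j$, the density $w=d\nu/dP$ is at most $1/(4\bar u\varepsilon_n)$.

Put $\hat\nu=w\hat P_n$ and $\xi=\|\hat\nu-\nu\|$. Note that $\xi$ also bounds the difference of the total masses. By (2.1), $E(\xi^2\mid\mathbf s_n)\le CJ\varepsilon_n\to0$. Define

$$c_n=\frac{\varepsilon_nu_n}{1+8\xi},\qquad Q=\hat P_n+4c_n\{J^{-1}\hat\nu(R^q)\pi-\hat\nu\}.$$

Since $4c_nw\le1$, $Q$ is a probability. Moreover $\|Q-\hat P_n-4c_n(\pi-\nu)\|\le8c_n\xi$. Hence $Q\in\tilde C_n$, and

$$l_n\ge W_n(A_n)+u_n\frac{2J-8\xi}{1+8\xi}=W_n(A)+2Jr+o_P(J).$$

Fatou's lemma gives the first assertion. The last paragraph of the proof of Theorem 1 gives the second. □

For the upper bound, assume

$$f(x)\le g(|x|),\qquad g\text{ bounded and nonincreasing},\qquad\int_0^\infty u^{q-1}g(u)\,du<\infty,\tag{2.3}$$

and put $m(R)=\int_{\{z\in R^{q-1}:\,|z|\ge R\}}g(|z|)\,dz$. An *upper ladder* is a sequence $R_0,\dots,R_J$ with $R_0=0$, $R_1\ge1$ and $R_j\ge JR_{j-1}$. For $L\ge1$ and $\Delta>0$, set

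$$v(L,\Delta)=L\Delta+LP(|x|>R_J)+\max_{2\le j\le J}L^{j^3}\Delta R_j/R_{j-1},\tag{2.4}$$

$$\delta(L,\Delta)=LP(|x|>R_J)+\sum_{j=1}^JL^{j^3}\Delta R_j\,m(R_{j-1}).\tag{2.5}$$

An empty maximum is zero.

**LEMMA 3.** *Assume (2.3) and $\liminf\lambda_n>0$. Suppose an upper ladder satisfies $v(L,\Delta_n)\to0$ for every $L$. Then for each $\eta>0$ there is an $L$ such that*

$$(1-\eta)\rho_n\le E\|W\|+(2r+o(1))J+n^{1/2}\delta(L,\Delta_n).$$

**PROOF.** We have $l_n\le n^{1/2}$ and $k_n\ge cn^{1/2}$. By Lemma 1(i), the event that the mesh exceeds $C\Delta_n$ contributes $o(1)$ to the risk. Off this event, apply Proposition 2 with $P'=\hat P_n$ and $\varepsilon=\varepsilon_nu_n$, absorbing $C$ into $L$. The modulus $\zeta$ appearing there satisfies $n^{1/2}E\zeta\to0$, by equicontinuity and (2.1). Take expectations. □

### 2.3. The exact risk

**THEOREM 2.** *Assume (1.3). Put $\gamma_0=\infty$ and $\gamma_j=[1-(1+a)^{-j}]^{-1}$ for $j\ge1$.*

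(i) *If $k_n=n^{\gamma(q-1)/2+o(1)}$ with $\gamma_J<\gamma<\gamma_{J-1}$, then $\rho_n\to E\|W\|+2Jr$.*

(ii) *If $k_n\asymp n^{(q-1)/2}\log n$, then $\rho_n\sim2r\log\log n/\log(1+a)$.*

**PROOF.** For arguments at least 1,

$$\underline f(X)\ge cX^{-q-a},\qquad m(R)\le CR^{-1-a},\qquad P(|x|>R)\le CR^{-a},$$

where $c$ may depend on $x_0$. Put $p_j=[(1+a)^j-1]/a$. Then $p_j=1+(1+a)p_{j-1}$ and $ap_j=1/(\gamma_j-1)$. In case (i), $\lambda_n=\varepsilon_n^{-(\gamma-1)+o(1)}$. In case (ii), write $N=\log\log n$.

*Lower bounds.* Let $X_j=\Lambda^{p_{j-1}}$ with $\Lambda\to\infty$. Then $X_{j+1}=\Lambda X_j^{1+a}$ and $T_j\le CJ\varepsilon_nX_j^{1+a}$. So (2.2) holds at every $x_0$ provided

$$J\lambda_n/\Lambda\to0,\qquad J\varepsilon_nX_J^a\to0.$$

In case (i) with $J\ge2$, take $\Lambda=\varepsilon_n^{-b}$ with $\gamma-1<b<\gamma_{J-1}-1$. For $J=1$, use Theorem 1. In case (ii), take $\Lambda=N^2$ and $J=\lfloor(1-\eta)N/\log(1+a)\rfloor$, so that $X_J=n^{o(1)}$. Apply Lemma 2, and in case (ii) let $\eta\downarrow0$.

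*Upper bound in* (i). Take $R_j=\Lambda^{p_j}$ for $j\ge1$, where now $\Lambda=\varepsilon_n^{-b}$ and $\gamma_J-1<b<\gamma-1$. Then

$$\Delta_nR_jm(R_{j-1})\le C\Delta_n\Lambda=o(\varepsilon_n),\qquad R_J^{-a}=o(\varepsilon_n).$$

For $2\le j\le J$ we have $R_{j-1}^a\le1/\varepsilon_n$, and so $\Delta_nR_j/R_{j-1}=\Delta_n\Lambda R_{j-1}^a\to0$. Thus $v\to0$ and $\delta=o(\varepsilon_n)$. Apply Lemma 3.

*Upper bound in* (ii). Fix $0<a'<a$ and put $H=2/\log(1+a')$. Define

$$R_1=N^{1/2},\qquad R_j=HNR_{j-1}^{1+a'},$$

stopping at the first $J$ with $R_J^a\ge n^{1/2}$. Since $\log R_j\ge(1+a')^{j-1}\log R_1$, we have $J\le(1+o(1))N/\log(1+a')$. In particular $J\le HN$, so this is an upper ladder. The same growth bound gives, for fixed $L$,

$$\sum_{j=1}^JL^{j^3}R_jm(R_{j-1})\le CLN^{1/2}+CN\sum_{j=2}^JL^{j^3}R_{j-1}^{a'-a}=o(N).$$

Hence $\delta=o(N\varepsilon_n)$. Also $L^{J^3}=n^{o(1)}$ and $R_j/R_{j-1}\le HNn^{a'/(2a)}$, so $v\to0$. Apply Lemma 3 and let $a'\uparrow a$. □

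**THEOREM 3.** *Assume (1.4).*

(i) *Fix $J\ge1$. Suppose $\lambda_n^\beta/\log_Jn\to\infty$ and, if $J\ge2$, $\lambda_n^\beta/\log_{J-1}n\to0$. Then $\rho_n\to E\|W\|+2Jr$.*

(ii) *If $k_n\asymp n^{(q-1)/2}\log n$, then $\rho_n\sim2r\log^*n$.*

**PROOF.** Write $N=\log^*n$ and $\log_0n=n$.

*Lower bounds.* The case $J=1$ is Theorem 1. Suppose $2\le J\le N$ and

$$\log_{J-1}n\to\infty,\qquad J\lambda_n=o\big((\log_{J-1}n)^{1/\beta}\big).\tag{2.6}$$

Fix $x_0$. Take $X_1=1$ and $X_j=(h\log_{J+1-j}n)^{1/\beta}$ for $2\le j\le J$. Then $X_j=o(X_{j+1})$ uniformly in $j$, and $T_j\le CJ\varepsilon_n\exp(CX_j^\beta)$. Choose $h$ so that $Ch<\min\{1/4,1/(4\beta)\}$.

It follows that $\max_jT_j\to0$ and $T_1/\Delta_n\le CJ\lambda_n=o(X_2)$. For $2\le j<J$, put $u=\log_{J-j}n$. Then $\log_{J-1}n\le\log u$, so uniformly in $j$,

$$T_j/\Delta_n\le C(\log u)^{1/\beta}u^{1/(4\beta)}=o(X_{j+1}).$$

Thus (2.2) holds.

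In case (i), (2.6) holds by hypothesis. In case (ii), let $J$ be the largest integer with $\log_{J-1}n\ge N^{2\beta}$. Then (2.6) holds and $J\le N\le J+\log^*(N^{2\beta})$, so $J\sim N$. Apply Lemma 2.

*Upper bounds.* Fix $c$ such that $m(R)+P(|x|>R)\le C\exp(-2cR^\beta)$.

In case (i), take $R_j=(H\log_{J+1-j}n)^{1/\beta}$ with $H$ large. Then $R_1=o(\lambda_n)$, $R_jm(R_{j-1})\to0$ for $j\ge2$, and $P(|x|>R_J)=O(1/n)$. So $\delta=o(\varepsilon_n)$ and $v\to0$.

In case (ii), take

$$R_1=N^{1/2},\qquad R_j=\min\{\exp(cR_{j-1}^\beta),\,n^{1/4}\},$$

stopping at the first $J$ with $R_J^\beta\ge(\log n)^2$. For large $n$, the numbers $b_j=c\beta R_j^\beta/2$ satisfy $b_1\ge1$, and $b_j\ge\exp(b_{j-1})$ as long as $R_j<n^{1/4}$. Hence $J\le N+1$. Each ratio $R_j/R_{j-1}$ exceeds $N+1$, so this is an upper ladder. Further,

$$\sum_{j=2}^JL^{j^3}R_jm(R_{j-1})\le C\sum_{j=2}^JL^{j^3}\exp(-2b_{j-1}/\beta)\to0.$$

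Thus $\delta=O(N^{1/2}\varepsilon_n)$, and $v\to0$ because $R_J\le n^{1/4}$. Lemma 3 completes both cases. □

**REMARK.** In Theorem 3(i), the upper bound uses only the first condition on $\lambda_n$, and the lower bound only the second. Passing to subsequences shows that, under (1.4), $\rho_n$ is bounded if and only if $\liminf\lambda_n/\log_Jn>0$ for some $J$. In particular, no smallest order of growth of $k_n$ gives root-$n$ accuracy at a normal distribution.

The staircase is caused by the tails, as the next result shows.

**THEOREM 4.** (i) *Let $f$ be bounded, with bounded support. If $\liminf\lambda_n>0$, then $\rho_n$ is bounded. If $\lambda_n\to\infty$, then $\rho_n\to E\|W\|+2r$.*

(ii) *Let $f$ be bounded away from zero on some ball. If $\lambda_n\to0$, then $\rho_n\to\infty$.*

**PROOF.** For (i), use Theorem 1 together with Lemma 3, taking $J=1$ and $R_1$ a large constant. For (ii), any fixed $X_1<\dots<X_J$ smaller than the radius of the ball form a lower ladder at its center, and $J$ is arbitrary. □

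### 2.4. Recovering the risk of the full ball

Let $C_n^\circ$ consist of those $Q\in\tilde C_n$ for which

$$Q(A\setminus A')\le2\hat P_n(A\setminus A')+n^{-3/4}\tag{2.7}$$

for all half-spaces $A,A'$ with normals in $\pm\mathbf s_n$. No new directions or critical values are needed.

**THEOREM 5.** *Assume (2.3) and $\lambda_n\to\infty$. Then $C_n^\circ$ has asymptotic level $1-\alpha$, and the upper limit of its risk is at most $E\|W\|+r$.*

**PROOF.** For a class of sets with growth function $\Pi$, Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

$$\Pr\{P(F)-\hat P_n(F)>tP(F)^{1/2}\text{ for some }F\}\le4\Pi(2n)e^{-nt^2/4}.\tag{2.8}$$

Take $t=n^{-3/8}$ and use $2tP(F)^{1/2}\le P(F)+t^2$. This shows that $Q=P$ satisfies (2.7) with probability tending to one. The asymptotic level is therefore that of $\tilde C_n$.

As in Lemma 3, we may suppose the mesh is at most $\Delta=C\Delta_n$. Fix a half-space $A$, and use the notation of Step 1 in the proof of Proposition 2. Let $\phi_1,\dots,\phi_q$ be the vertices of a centered regular simplex in $s^\perp$ with inradius $4\Delta$. The convex hull of the $\phi_i'$ still contains zero. So the half-spaces $A_i=\{y_{\phi_i'}\le0\}$ cover $A$, and $P(A_i\triangle A)\le C\Delta$. For $Q\in C_n^\circ$,

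$$Q(A)\le\hat P_n(A_1)+\varepsilon_nu_n+\sum_{i=2}^q\{2\hat P_n(A_i\setminus A_1)+n^{-3/4}\}.$$

By equicontinuity and (2.1), the supremum over $A$ of the last sum has expectation $o(\varepsilon_n)$. Also $\hat P_n(A_1)\le P(A)+C\Delta+\varepsilon_n\|W_n\|$. The risk bound follows. □

### 2.5. Extensions

*Nonrandom directions.* The iterated logarithms also occur for designed directions. For any finite sets $S$ whose mesh $\Delta$ tends to zero,

$$\sup\{\|Q-P\|:\|Q-P\|_S\le\Delta\}\sim\begin{cases}2\Delta\log\log(1/\Delta)/\log(1+a)&\text{under (1.3)},\\ 2\Delta\log^*(1/\Delta)&\text{under (1.4)}.\end{cases}\tag{2.9}$$

To see this, use the ladders of Theorems 2(ii) and 3(ii) with $n=\Delta^{-2}$. Proposition 2 with $P'=P$ gives the upper bound, which needs only mesh at most $\Delta$. For the lower bound, choose a normal at angle $\Delta$ from $\pm S$. Construct $\pi,\nu$ as in Lemma 2 with $\bar u=1$, and take $Q=P+4\Delta(\pi-\nu)$.

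*Few directions.* Under (1.3) or (1.4), if $k_n=n^{\gamma(q-1)/2+o(1)}$ with $0<\gamma<1$, then

$$\rho_n=n^{(1-\gamma)/2+o(1)}.$$

The upper bound follows from the upper bound in (2.9), Lemma 1(i) and (2.8).

For the lower bound, take $s$ at angle at least $c\Delta_n$ from $\pm\mathbf s_n$. Fix a nonzero smooth even function $\psi$ of compact support with $0\le\psi\le f$. Put $\mu(dx)=\psi(x)\sin(\omega\langle s,x\rangle)\,dx$, where $\omega=n^\eta/\Delta_n$. Integration by parts parallel to each sampled hyperplane gives $\|\mu\|_{\mathbf s_n}=O(n^{-M})$ for every $M$. Integration by parts along $s$ gives $|\mu(A(s,0))|\ge c/\omega$. Thus $P+\mu\in\tilde C_n$ with probability bounded away from zero, and $\rho_n\ge cn^{1/2-\eta}\Delta_n$ for every $\eta>0$.

## 3. Deterministic results on projections

This section proves the two inequalities used in Section 2.

### 3.1. A chain of ellipsoids

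The lower bound moves mass from thin ellipsoids onto their common equatorial hyperplane. The scales are arranged so that the changes interlace in every sampled direction but add up in the normal direction.

**PROPOSITION 1.** *Let $A$ be a closed half-space whose normal $s$ is at angle at least $\theta>0$ from $\pm S$, and let $x_0\in\partial A$. Suppose $X_j,T_j>0$ for $j\le J$, and $X_{j+1}\ge X_j+T_j/\theta$ for $j<J$. Let $\nu_j$ be the uniform distribution on the ellipsoid with center $x_0$, semi-axis $T_j$ along $s$, and all other semi-axes $X_j$. Put $\nu=\sum_j\nu_j$. Then some measure $\pi$ of mass $J$ on $\partial A$ satisfies*

$$\|\pi-\nu\|_S\le1/4,\qquad(\pi-\nu)(A)=J/2.$$

**PROOF.** Take $x_0=0$ and set $X_{J+1}=X_J+T_J/\theta$. Let $U$ be uniform on the unit ball, and let $\pi_j$ be the law of the orthogonal projection of $X_jU$ on $\partial A$. Put $\pi=\frac12\sum_{j=1}^J(\pi_j+\pi_{j+1})$. Then $\pi(A)=J$ and $\nu(A)=J/2$.

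Consider a direction at angle $\varphi\in[\theta,\pi/2]$ from $\pm s$. The projections of $\pi_j$ and $\nu_j$ on it are the laws of $\sigma_jU_1$ and $\sigma_j'U_1$, where

$$\sigma_j=X_j\sin\varphi,\qquad\sigma_j'=(X_j^2\sin^2\varphi+T_j^2\cos^2\varphi)^{1/2}.$$

Since $\cot\varphi\le1/\theta$, we have $\sigma_j\le\sigma_j'\le\sigma_{j+1}$.

For $t\ge0$, the function $G(\sigma)=\Pr(\sigma U_1>t)$ is nondecreasing, with values in $[0,1/2]$. Hence

$$\Big|\sum_{j=1}^J\Big\{\frac{G(\sigma_j)+G(\sigma_{j+1})}2-G(\sigma_j')\Big\}\Big|\le\frac12\sum_{j=1}^J\{G(\sigma_{j+1})-G(\sigma_j)\}\le\frac14.$$

Negative $t$ follows by symmetry. □

### 3.2. The matching upper bound

We need a consequence of the classical ridge representation of smooth functions. Compare Ongie, Willett, Soudry and Srebro (2020).

**LEMMA 4.** *Let $\psi\in C^{q+2}(R^q)$ vanish outside the ball of radius 4, let $T$ be an invertible affine map, and let $\mu$ be a finite signed measure of mass zero. Then*

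$$\Big|\int\psi\circ T\,d\mu\Big|\le C_q\|\psi\|_{C^{q+2}}\|\mu\|.$$

**PROOF.** The norm $\|\mu\|$ is affine invariant, so take $T$ to be the identity. Fourier inversion in polar coordinates gives

$$\psi(x)=\int_{S_q}h_u(\langle u,x\rangle)\,du,\qquad h_u(t)=c_q\int_R|\omega|^{q-1}\hat\psi(\omega u)e^{i\omega t}\,d\omega.$$

The Fourier transform of $h_u'$ and the derivative of that transform are both bounded by $C\|\psi\|_{C^{q+2}}(1+|\omega|)^{-2}$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\int|h_u'|\le C\|\psi\|_{C^{q+2}}$. Finally,

$$\int h_u(\langle u,x\rangle)\,d\mu=-\int h_u'(t)\,\mu(A(u,t))\,dt.\qquad\square$$

**PROPOSITION 2.** *Assume (2.3). For each $\eta>0$ there is an $L$, depending only on $\eta,q,g$, with the following property. Let $S$ be finite with mesh at most $\Delta$, and let $R_0,\dots,R_J$ be an upper ladder with $v=v(L,\Delta)\le1$. Let $P',Q$ be probabilities with $\|Q-P'\|_S\le\varepsilon$. Put $Z=P'-P$ and*

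$$\zeta=\sup\{|Z(F)-Z(F')|:P(F\triangle F')\le v\},$$

*where $F,F'$ range over open half-spaces, closed half-spaces and the empty set. Then*

$$(1-\eta)\|Q-P\|\le\|Z\|+2J\varepsilon+J\zeta+\delta(L,\Delta).\tag{3.1}$$

The constant $2J$ arises as follows. A half-space differs from its sampled neighbors essentially on $J-1$ thin zones and one outer region. Up to small errors, $Q$ gives each zone mass at most $4\varepsilon$ and the outer region mass at most $2\varepsilon$. A randomly chosen neighbor misses at most about half of this mass, and itself carries an error $\varepsilon$.

**PROOF.** Write $\mu=Q-P$ and $D=\|\mu\|$. Constants $C$ depend only on $q$ and $g$. It suffices to show, for small $\eta$ and sufficiently large $L$, that

$$D\le\|Z\|+(1+C\eta)(2J\varepsilon+J\zeta)+C\eta D+\delta(L,\Delta).\tag{3.2}$$

Since $L\Delta\le1$, we may assume $\Delta\le\eta\le1/10$.

*Step 1. Coordinates and boxes.* Fix $A=A(s,t)$. Put $y=\langle s,x\rangle-t$, and let $z$ be the projection of $x$ on $s^\perp$. Then $A=\{y\le0\}$ and $f(x)\le g(|z|)$. For $\phi\in s^\perp$, put $y_\phi=y+\langle\phi,z\rangle$. Integrating first in $y$ gives, for all real $u$,

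$$P(\{y_\phi\le u\}\triangle\{y_{\tilde\phi}\le u\})\le|\phi-\tilde\phi|\int|z|g(|z|)\,dz=C|\phi-\tilde\phi|.\tag{3.3}$$

For $|\phi|\le1$, choose $\phi'\in s^\perp$ measurably so that $s+\phi'$ is a multiple of a vector of $S$ and $|\phi'-\phi|\le3\Delta$. This is possible because central projection onto the tangent plane at $s$ is 3-Lipschitz on the cap of radius $\pi/4+1/10$. On each half-space $\{y_{\phi'}\le u\}$, the probabilities $Q$ and $P'$ differ by at most $\varepsilon$.

Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. For $0<R\le R'$, let

$$B(R,R',Y)=\{R\le|z|\le R',\ |y|\le Y\}.$$

The function $\{\chi(|z|/R')-\chi(2|z|/R)\}\chi(y/Y)$ lies between the indicators of $B(R,R',Y)$ and $B(R/2,2R',2Y)$. It is a difference of two affine images of one smooth function. Lemma 4 therefore gives

$$Q(B(R,R',Y))\le CD+4Y\{m(R/2)-m(2R')\}.\tag{3.4}$$

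For $j\ge2$, put $\eta_j=\eta/j^2$ and $N_j=\lceil1/\eta_j\rceil$. Choose $K=K(\eta)\ge1/\eta$ such that $K^{(j-1)^3}\ge2\eta_j^{-2N_j}$ for all $j\ge2$. Define

$$R_j'=K^{j^3}R_j,\qquad Y_j=4\Delta R_j'/\eta,\qquad\delta_j=\Delta R_j'm(R_{j-1}),\qquad p=P(|x|>R_J).$$

The zones are $B_j=B(R_{j-1}',R_j',Y_j/2)$ for $2\le j\le J$. The outer region is $O=\{|x|\ge R_J'\}$. Lemma 4, applied to $\chi(2|x|/R_J')$, gives the crude bound

$$Q(O)\le CD+p.\tag{3.5}$$

*Step 2. The outer region.* Let $u$ be uniform on $S_q$, and let $u'$ be a nearest vector of $\pm S$. The set $F=\{|\langle u',x\rangle|>R_J\}$ is a union of two disjoint open half-spaces, and $P(F)\le p\le v$. So $Q(F)\le2\varepsilon+2\zeta+p$.

If $x\in O\setminus F$, then $|\langle u,x/|x|\rangle|\le\eta+\Delta$. For fixed $x$ this has probability at most $C\eta$. Averaging over $u$ yields

$$Q(O)\le(1+C\eta)(2\varepsilon+2\zeta+p).\tag{3.6}$$

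*Step 3. The zones.* We claim that for $2\le j\le J$,

$$Q(B_j)\le4\varepsilon+2\zeta+C\eta_j(D+p)+C\eta^{-1}\sum_{i=j}^J\delta_i.\tag{3.7}$$

Write $Y=Y_j$. The $N_j$ sets

$$\{b\le|z|<b/\eta_j^2,\ |y|\le3Y/\eta_j\},\qquad b=\eta_j^{2i}R_{j-1}',\quad1\le i\le N_j,$$

are disjoint subsets of $B(2R_{j-1},R_{j-1}',3Y/\eta_j)$. By (3.4), one of them, say $G$, satisfies

$$Q(G)\le C\eta_jD+12Ym(R_{j-1}).\tag{3.8}$$

Fix the corresponding $b$ and put $\tau=\eta_jY/b$. From $2R_{j-1}\le b\le\eta_j^2R_{j-1}'$ and $R_j'\ge JR_{j-1}'$ we obtain

$$J\Delta/\eta_j\le\tau\le\Delta R_j'/R_{j-1}.\tag{3.9}$$

For $L\ge K$, the right side is at most $(K/L)v$. In particular $3\Delta\le\tau\le1$.

Let $\phi$ be uniform on the ball of radius $\tau$ in $s^\perp$, so that $|\phi'|\le2\tau$. Let $\phi_0$ be the approximation to zero chosen in Step 1. Set

$$h_0=\chi(y_{\phi_0}/Y),\qquad h=\chi(y_{\phi'}/Y),\qquad\kappa=\chi(|z|/b).$$

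The function $h_0(1-\kappa)$ is nonnegative and equals 1 on $B_j$. Also

$$h_0(1-\kappa)=(h_0-h)-(h_0-h)\kappa+h(1-\kappa).$$

Integrate against $\mu$, and use $\mu\le Q$ in the last term. This gives

$$\begin{aligned}Q(B_j)\le{}&\int h_0(1-\kappa)\,dP+\int(h_0-h)\,d\mu\\&+\Big|\int(h_0-h)\kappa\,d\mu\Big|+\int h(1-\kappa)\,dQ.\end{aligned}\tag{3.10}$$

The first term is at most $4Ym(b)\le4Ym(R_{j-1})$.

For the second term, use $\chi(w/Y)=-\int\chi'(u)1\{w\le uY\}\,du$ and $\int|\chi'|=2$. The part $Q-P'$ of $\mu$ contributes at most $4\varepsilon$. The part $Z$ contributes at most $2\zeta$, by (3.3) and (3.9), once $L/K$ is large.

For the third term, change to the variables $(z/b,y/Y)$. Both slopes become at most $2\eta_j$, so the integrand has $C^{q+2}$ norm at most $C\eta_j$. Lemma 4 bounds the term by $C\eta_jD$.

We bound the fourth term on average over $\phi$. Its integrand vanishes unless $|z|\ge b$ and $|y|\le2Y+2\tau|z|$. Put $b_1=b/\eta_j^2$, so that $\tau b_1=Y/\eta_j$. The part of this region with $|z|<b_1$ lies in $G$ and is covered by (3.8). The rest lies in

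$$\Gamma=\{|z|\ge b_1,\ |y|\le3\tau|z|\}.$$

Now $h(x)>0$ implies $|y+\langle\phi,z\rangle|\le2Y+3\Delta|z|$, and $\langle\phi,z\rangle$ has density at most $C/(\tau|z|)$. Since $\Delta|z|\le Y$ for $|z|\le R_j'$,

$$E_\phi h(x)\le\frac{CY}{\tau|z|}+\frac{C\Delta}{\tau}1\{|z|\ge R_j'\}.\tag{3.11}$$

To integrate the first part of (3.11), cover $\Gamma$ by the boxes $B(2^ib_1,2^{i+1}b_1,6\cdot2^iY/\eta_j)$, $i\ge0$. On the $i$th box, $Y/(\tau|z|)\le\eta_j2^{-i}$. By (3.4),

$$\begin{aligned}\int_\Gamma\frac{Y}{\tau|z|}\,dQ&\le C\eta_jD+24Y\sum_{i\ge0}\{m(2^{i-1}b_1)-m(2^{i+2}b_1)\}\\&\le C\eta_jD+72Ym(R_{j-1}).\end{aligned}$$

For the second part, cover $\Gamma\cap\{|z|\ge R_j'\}$ by $O$ and the boxes $B(R_{i-1}',R_i',3\tau R_i')$, $j<i\le J$. By (3.4), (3.5) and (3.9),

$$\begin{aligned}\frac\Delta\tau Q(\Gamma\cap\{|z|\ge R_j'\})&\le\frac\Delta\tau(CJD+p)+12\sum_{i>j}\delta_i\\&\le C\eta_j(D+p)+12\sum_{i>j}\delta_i.\end{aligned}$$

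Since $Ym(R_{j-1})=4\delta_j/\eta$, averaging (3.10) proves (3.7).

*Step 4. Conclusion.* Now let $\phi$ be uniform on the ball of radius $\Delta/\eta$ in $s^\perp$, so that $|\phi'|\le2\Delta/\eta$. Put $A'=\{y_{\phi'}\le2\Delta R_1'/\eta\}$. By (3.3) and $R_1'\ge1$,

$$Q(A')\le P(A)+C\delta_1/\eta+\|Z\|+\varepsilon.$$

A point of $A$ outside $O\cup B_2\cup\dots\cup B_J$ always belongs to $A'$. Indeed, either $|z|\le R_1'$, or $|z|\le R_j'$ and $y<-2\Delta R_j'/\eta$ for some $j$. Every other point of $A$ belongs to $A'$ whenever $\langle\phi,z\rangle\le-3\Delta|z|$, an event of probability at least $1/2-C\eta$. Hence

$$Q(A)\le E_\phi Q(A')+\Big(\frac12+C\eta\Big)\Big\{Q(O)+\sum_{j=2}^JQ(B_j)\Big\}.$$

Insert (3.6) and (3.7). Since $\sum_{j\ge2}\eta_j\le\eta$ and $\varepsilon+\frac12\{2\varepsilon+4(J-1)\varepsilon\}=2J\varepsilon$, we find

$$\mu(A)\le\|Z\|+(1+C\eta)(2J\varepsilon+J\zeta)+C\eta D+Cp+C\eta^{-1}\sum_{j=1}^Jj\delta_j.$$

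For large $L$, the last two terms total at most $\delta(L,\Delta)$. Taking the supremum over $A$ proves (3.2). □
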